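# Why Coevolution Keeps Its Opponents Diverse: A Short Runtime Proof for Reciprocal LeadingOnes

Claude

*Autonomous unpublished manuscript*

## Abstract

Benford and Lehre proved that a coevolutionary Univariate Marginal Distribution Algorithm with a stabilising mutation solves the game Reciprocal LeadingOnes, with high probability, after between $\Omega(n^2\log n)$ and $O(n^2\log^3 n)$ game evaluations. Their upper bound follows a three-dimensional process through a system of twelve cuboids. We give a short, self-contained proof of both bounds under the same hypotheses. The cuboids are replaced by three scalar recurrences. The central one concerns a product of two frequencies, and shows that opponents never stop testing any position of the game. The only external tool is Bernstein's inequality.

## 1 Introduction

A coevolutionary algorithm (CoEA) learns a game by playing against itself, and so it receives feedback only on positions that its own players choose to visit. Once a position is handled well, opponents have little reason to steer play towards it, and the correct move there may be forgotten. A runtime analysis has to control this feedback between players and opponents.

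Benford and Lehre [3] introduced the game Reciprocal LeadingOnes (RLO) to isolate this difficulty. Their main result concerns a CoEA called Tournament UMDA.

**Theorem 1.1** (Theorem 4.2, informal version). *For suitable parameters, the number of games that Tournament UMDA plays before finding an optimal strategy for* RLO *is, with high probability, both $\Omega(n^2\log n)$ and $O(n^2\log^3 n)$.*

The game is a chain of $n$ challenges, each described by three frequencies. The hard part of the proof in [3] shows that these frequencies converge once the challenges nearer the end of the game have been learned. It uses six properties of the logit function, nine one-step estimates with their mirror images, and eight transition arguments among twelve cuboids (Lemmas D.8 and D.13–D.16 there).

Our contribution is a proof in which the trajectory never has to be followed. Each challenge offers two tests. Selection can move opponents away from one test only while the other is answered badly, and if the first test is rare, then the answers to the second improve quickly. In a suitable product of the two frequencies, the gain pays for the loss. Mutation therefore drives the product up to a constant, which keeps both tests in use. This argument is Lemma B.5, and it replaces all of the machinery listed above.

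### 1.1 Related work

Runtime analysis of competitive CoEAs began with Lehre [8]. Benford and Lehre [2] proved a general bound for Tournament UMDA on impartial games, which gives $O(n^5\log^2 n)$ on RLO. The stabilising mutation was added in [3]; the underlying notion of stability is due to Friedrich, Kötzing and Krejca [5]. We know of no proof of Theorem 1.1 other than that of [3].

We keep the outer plan of [3]: concentration reduces the algorithm to a deterministic inequality, and the challenges are then treated in turn. Our lower bound is a streamlined form of theirs. The selection formula in Lemma B.2 is a case of [2, Lemma 3.2], for which we give a short direct derivation. No result of either paper is assumed.

Products of powers of frequencies are a standard tool for showing that replicator dynamics stay away from the boundary [7, 6], and the resemblance of Tournament UMDA to such dynamics was noted in [2]. Related logarithmic potentials have been used for zero-sum games with mutation [1]. What is new here is the particular product, and its use for the discrete, noisy and truncated dynamics on RLO.

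### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and $\log$ denotes the natural logarithm. Empty products equal $1$.

## 2 Tournament UMDA

Let $\mathcal X=\prod_{v\in I}S_v$. We only need the case where each $S_v$ has one or two elements. A *frequency vector* $p$ specifies a distribution $p(v,\cdot)$ on each $S_v$, and $\mathrm{Univ}(\mathcal X,p)$ is the product of these distributions. Algorithm 1 is the variant of UMDA [9] studied in [3].

**Definition 2.1.** *The operator $\mathrm{MUTATE}(c,p,x)$ treats the entries of $x\in\mathcal X$ independently. With probability $c\prod_{s\in S_v}(1-p(v,s))$ it replaces $x(v)$ by a uniformly random element of $S_v$, and otherwise it keeps $x(v)$.*

---

**Algorithm 1** Tournament UMDA with parameters $\mu\in\mathbb N$, $\gamma>0$, $c>0$

**Require:** A payoff function $f:\mathcal X\times\mathcal X\to\{-1,1\}$.

Let every $p_0(v,\cdot)$ be uniform. Generation $t=0,1,2,\dots$ consists of three steps.

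1. Independently for each $j\in[\mu]$, sample independent $x,y\sim\mathrm{Univ}(\mathcal X,p_t)$. Let $w=x$ if $f(x,y)=1$, and $w=y$ otherwise. Sample $P_{t+1}(j)\sim\mathrm{MUTATE}(c,p_t,w)$.
2. Set $q_{t+1}(v,s)=\frac1\mu|\{j:P_{t+1}(j)(v)=s\}|$.
3. If $|S_v|=2$, set $p_{t+1}(v,s)=\min\{\max\{q_{t+1}(v,s),\gamma\},1-\gamma\}$. If $|S_v|=1$, the only frequency remains $1$.

---

## 3 Impartial combinatorial games and Reciprocal LeadingOnes

In an impartial combinatorial game $G$, two players alternately move a token along the edges of a finite acyclic directed graph, and a player with no move loses. Let $F(v)$ be the set of out-neighbours of $v$. A *strategy* $x$ picks some $x(v)\in F(v)$ at every position with $F(v)\neq\emptyset$, so the strategies form a product set $\mathcal X_G$. The payoff $f_G(x,y)$ is $1$ if $x$ beats $y$ when $x$ moves first, and is $-1$ otherwise.

The game RLO starts at $c_n$. Its positions are a sink $c_0$ and, for each $i\in[n]$, four positions $a_i,b_i,c_i,d_i$ with

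$$F(c_i)=\{a_i,b_i\},\qquad F(a_i)=F(b_i)=\{c_{i-1},d_i\},\qquad F(d_i)=\{c_{i-1}\}.$$

The part of a play between $c_i$ and $c_{i-1}$ is *challenge $i$*. The *challenger* moves from $c_i$ to one of the two *tests* $a_i,b_i$. The *responder* then either answers *correctly* by moving to $c_{i-1}$, or makes a *mistake* by moving to $d_i$. A correct answer preserves the two roles and a mistake swaps them. Hence the player to move at $c_i$ loses exactly when challenges $i,\dots,1$ contain an even number of mistakes.

**Definition 3.1.** *A strategy $x$ is optimal, written $x\in\mathrm{Opt}(G)$, if $f_G(y,x)=-1$ for all $y\in\mathcal X_G$.*

The following characterisation is from [3]. Appendix A gives its proof.

**Proposition 3.2.** *A strategy for* RLO *is optimal if and only if it answers all $2n$ tests correctly.*

## 4 Bounds for the runtime of UMDA on Reciprocal LeadingOnes

**Definition 4.1.** *Let $\mathcal A$ be Algorithm 1 run on $f_G$. Its runtime is $T^G_{\mathcal A}(\mathrm{Opt}(G))=\mu\cdot\min\{t\geqslant1:P_t\cap\mathrm{Opt}(G)\neq\emptyset\}$.*

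Apart from its last sentence, the next statement is Theorem 5.2 of [3].

**Theorem 4.2.** *Fix constants $K>0$ and $0<c\leqslant1/600$. Let $G$ be* RLO*, and let $\mathcal A$ be Algorithm 1 with $\gamma=1/(100n)$. There is $n_0$ such that, for all $n\geqslant n_0$ and all $\mu\geqslant\frac{(K+4)10^5}{c^2}\,n\log n$,*

$$\mathbb P\left[n^2\log n\leqslant T^G_{\mathcal A}(\mathrm{Opt}(G))\leqslant\mu n\log^2n\right]\geqslant1-n^{-K}.$$

*The same holds with $\mu n\log^2 n$ replaced by $(120/c)\,\mu n\log n$.*

The complete proof is in Appendix B. Here we describe the idea behind the upper bound.

Let $u$ be a test of challenge $i$, and let $\bar u$ be the other test. Define

$$\alpha_t(u)=p_t(c_i,u),\qquad\beta_t(u)=p_t(u,c_{i-1}),\qquad\Phi_t(u)=\alpha_t(u)\,\beta_t(\bar u)^3.\tag{1}$$

Thus $\alpha_t(u)$ is the probability that $u$ is set, and $\beta_t(u)$ is the probability that it is answered correctly. Once challenges $1,\dots,i-1$ have been learned, three things happen in succession. Each takes $O(\log n)$ generations and is not undone later.

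1. *Both values of $\beta$ reach $1/3$.* Selection does not work against correct answers, and mutation raises small frequencies.
2. *Both values of $\Phi$ reach $1/360$.* Selection multiplies $\alpha(u)$ by at least $\beta(\bar u)$. When $\alpha(u)\leqslant1/4$, the test $\bar u$ is set so often that $\beta(\bar u)$ is multiplied by at least $1+\frac23(1-\beta(\bar u))$. The cube of this factor makes up for the loss in $\alpha(u)$, and mutation supplies a strict gain.
3. *Both values of $\beta$ reach $1-\gamma$.* Each test is now set with probability at least $1/360$, which is enough for selection to outweigh mutation.

For the lower bound, a constant number of unlearned challenges make the winner almost independent of all earlier moves. Learning therefore advances by only a constant number of challenges per generation.

## 5 Concluding remarks

We have proved the runtime theorem of [3] by showing that opponents remain diverse, without determining how their frequencies move. The argument also gives $O(n^2\log^2n)$ evaluations at the smallest permitted population size. We regard this as a by-product, since the transitions in [3] also appear to need only $O(\log n)$ generations each. We leave open whether $O(n)$ generations suffice in total, which would match the lower bound.

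# A Proof of Proposition 3.2

*Proof.* A second player who answers every test correctly remains the responder throughout, and wins. Conversely, suppose that $x(u)=d_i$ for a test $u$ of challenge $i$. Let $y$ answer every test correctly and have $y(c_i)=u$. When $y$ moves first, $x$ makes a mistake in challenge $i$ at the latest. From then on $y$ is the responder, and so $y$ wins. $\square$

# B Proof of Theorem 4.2

## B.1 Further notation

We assume the hypotheses of Theorem 4.2, with $n$ sufficiently large in terms of $c$ and $K$. Put

$$\rho=1+\frac c{36},\qquad\tau=\left\lceil\frac{\log(1/\gamma)}{\log\rho}\right\rceil,\qquad N=3\tau n.$$

Then $\rho^\tau\gamma\geqslant1$. As $\log\rho\geqslant c/37$, we also have

$$n\leqslant N\leqslant(120/c)\,n\log n\leqslant n\log^2n.\tag{2}$$

Recalling (1), define

$$r_t(i)=\sum_{u\in\{a_i,b_i\}}\alpha_t(u)\beta_t(u),\qquad\delta_t(i)=\prod_{j=1}^{i-1}\bigl(2r_t(j)-1\bigr).$$

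Here $r_t(i)$ is the probability of a correct answer in challenge $i$. It is a convex combination of $\beta_t(a_i)$ and $\beta_t(b_i)$.

A *choice* is an edge $e=(v,v')$ with $|F(v)|=2$. There are $6n$ choices. We assign each a *signal* $s_t(e)\in[-1,1]$ by setting, for every test $u$ of challenge $i$,

$$s_t(c_i,u)=\delta_t(i)\bigl(\beta_t(\bar u)-\beta_t(u)\bigr),\qquad s_t(u,c_{i-1})=-s_t(u,d_i)=\delta_t(i)\,\alpha_t(u).\tag{3}$$

By step 3 of Algorithm 1, every choice satisfies

$$p_{t+1}(e)\geqslant\min\{q_{t+1}(e),1-\gamma\}\geqslant(1-\gamma)\,q_{t+1}(e).\tag{4}$$

## B.2 Probabilistic tools

We use Bernstein's inequality for binomial variables (see [4, Chapter 2]).

**Theorem B.1.** *If $X\sim\mathrm{Bin}(\mu,m)$ and $\lambda>0$, then*

$$\mathbb P(X/\mu\leqslant m-\lambda)\leqslant\exp\left(-\frac{\mu\lambda^2}{2m(1-m)+2\lambda/3}\right).$$

## B.3 Preliminary lemmas for both bounds

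The first lemma shows that the signal measures the effect of selection.

**Lemma B.2.** *Let $e=(v,v')$ be a choice, and let $z=p_t(e)$. Conditional on $p_t$, the winner $w$ of a game in generation $t$ satisfies $\mathbb P(w(v)=v')=z+z(1-z)s_t(e)$.*

*Proof.* Reveal the entries of $x$ and $y$ only when the play uses them. No position is visited twice, so the play is a Markov chain with transition probabilities $p_t$. The play determines the winner, and the unrevealed entries keep their original distributions. Given the play, $\mathbb 1(w(v)=v')-z$ therefore has mean zero unless the winner moved at $v$.

Write $F(v)=\{v',v''\}$. Let $R$ be the probability that $v$ is visited, and let $W(\cdot)$ be the probability that a player who has just moved to a given position goes on to win. The winner moves from $v$ to $v'$ with probability $RzW(v')$, and from $v$ to $v''$ with probability $R(1-z)W(v'')$. Hence

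$$\mathbb P(w(v)=v')-z=RzW(v')\cdot(1-z)-R(1-z)W(v'')\cdot z=z(1-z)\,R\,\bigl(W(v')-W(v'')\bigr).$$

It remains to check that $R\,(W(v')-W(v''))=s_t(e)$. Let $v$ belong to challenge $i$, and write $\delta=\delta_t(i)$. The chain passes through every $c_j$, so mistakes in different challenges are independent. The number $M$ of mistakes in challenges $i-1,\dots,1$ thus has $\mathbb E[(-1)^M]=\delta$. It follows that $W(c_{i-1})=\frac{1+\delta}2$ and $W(d_i)=\frac{1-\delta}2$. For a test $u$ of challenge $i$, we then have

$$W(u)=\beta_t(u)\,\tfrac{1-\delta}2+(1-\beta_t(u))\,\tfrac{1+\delta}2=\tfrac{1+\delta}2-\delta\beta_t(u).$$

Finally, $R=1$ if $v=c_i$, and $R=\alpha_t(u)$ if $v=u$. These values give (3). $\square$

Call generation $t$ *regular* if every choice $e$ satisfies

$$q_{t+1}(e)\geqslant z+z(1-z)\left[\theta s_t(e)+c\left(\tfrac25-z\right)\right],\qquad\text{where }z=p_t(e),\quad\theta=1-cz(1-z).\tag{5}$$

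Note that $0.99\leqslant\theta\leqslant1$.

**Lemma B.3.** *Each generation is regular with probability at least $1-6n^{-K-3}$.*

*Proof.* Condition on $p_t$, fix a choice $e$, and put $\sigma=z(1-z)$. Then $\sigma\geqslant\gamma(1-\gamma)\geqslant0.7\gamma$. Mutation resamples the relevant entry with probability $c\sigma$. So, by Lemma B.2, $\mu q_{t+1}(e)\sim\mathrm{Bin}(\mu,m)$ with

$$m=(1-c\sigma)(z+\sigma s_t(e))+\tfrac12c\sigma=z+\sigma\left[\theta s_t(e)+c\left(\tfrac12-z\right)\right].$$

The right side of (5) equals $m-c\sigma/10$. Also $m(1-m)\leqslant\sigma+|m-z|\leqslant3\sigma$. By Theorem B.1, (5) fails with probability at most

$$\exp\left(-\frac{\mu(c\sigma/10)^2}{7\sigma}\right)\leqslant\exp\left(-\frac{\mu c^2\gamma}{1000}\right)\leqslant n^{-K-4}.$$

Take a union bound over the $6n$ choices. $\square$

The remaining lemmas are deterministic. The next one describes the stabilising effect of mutation.

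**Lemma B.4.** *If generation $t$ is regular and a choice $e$ has $s_t(e)\geqslant-c/40$, then $p_{t+1}(e)\geqslant\min\{\frac13,\rho\,p_t(e)\}$.*

*Proof.* Let $z=p_t(e)$. By (5),

$$q_{t+1}(e)\geqslant h(z):=z\left[1+c(1-z)\left(\tfrac38-z\right)\right].$$

If $z\leqslant\frac13$, then $h(z)\geqslant z[1+c\cdot\frac23\cdot\frac1{24}]=\rho z$. Since $h'\geqslant1-c>0$ on $[0,1]$, for $z\geqslant\frac13$ we have $h(z)\geqslant h(\frac13)\geqslant\frac13$. Now apply (4). $\square$

## B.4 Preliminary lemmas for the upper bound

The three recurrences below correspond to the three stages described in Section 4.

**Lemma B.5.** *Suppose that generation $t$ is regular and $\delta_t(i)\geqslant0.98$. Then the following hold for each test $u$ of challenge $i$.*

**A1** $\beta_{t+1}(u)\geqslant\min\{\frac13,\rho\,\beta_t(u)\}$.

**A2** *If $\beta_t(\bar u)\geqslant\frac13$, then $\Phi_{t+1}(u)\geqslant\min\{\frac1{360},\rho\,\Phi_t(u)\}$.*

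**A3** *If $\beta_t(u)\geqslant\frac13$ and $\Phi_t(u)\geqslant\frac1{360}$, then $1-\beta_{t+1}(u)\leqslant\max\{\gamma,(1-\beta_t(u))/\rho\}$.*

*Proof.* In every use of (5) we have $0.9\leqslant\theta\delta_t(i)\leqslant1$.

**A1:** As $s_t(u,c_{i-1})\geqslant0$, this follows from Lemma B.4.

**A2:** Write $\alpha=\alpha_t(u)$ and $\beta=\beta_t(\bar u)$. Let $\alpha'=q_{t+1}(c_i,u)$ and $\beta'=q_{t+1}(\bar u,c_{i-1})$ be their next values before truncation. By (3) we have $\theta s_t(c_i,u)\geqslant-(1-\beta)$, so (5) gives

$$\alpha'\geqslant\alpha\left[1-(1-\alpha)(1-\beta)+c(1-\alpha)\left(\tfrac25-\alpha\right)\right]\geqslant\alpha\left[\beta+c(1-\alpha)\left(\tfrac25-\alpha\right)\right].\tag{6}$$

If $\alpha>\frac14$, then $\alpha'\geqslant\frac14(\frac13-c)\geqslant\frac1{13}$. By (4), and **A1** applied to $\bar u$, we get $\Phi_{t+1}(u)\geqslant\frac1{13}\cdot\frac1{27}\geqslant\frac1{360}$.

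If $\alpha\leqslant\frac14$, then $(1-\alpha)(\frac25-\alpha)\geqslant\frac19$ and $\theta s_t(\bar u,c_{i-1})\geqslant0.9\cdot\frac34\geqslant\frac23+c$. Hence (6) and (5) give, respectively,

$$\alpha'\geqslant\left(1+\tfrac c9\right)\alpha\beta,\qquad\beta'\geqslant\beta\left[1+\tfrac23(1-\beta)\right].$$

Moreover,

$$\beta\left[1+\tfrac23(1-\beta)\right]^3\geqslant1\qquad\text{for }\tfrac13\leqslant\beta\leqslant1,$$

because the left side is log-concave and takes the values $2197/2187$ and $1$ at the endpoints. Therefore $\alpha'(\beta')^3\geqslant(1+\frac c9)\alpha\beta^3$. By (4), and since $n$ is large,

$$\Phi_{t+1}(u)\geqslant(1-\gamma)^4\left(1+\tfrac c9\right)\Phi_t(u)\geqslant\rho\,\Phi_t(u).$$

**A3:** As $\alpha_t(u)\geqslant\Phi_t(u)\geqslant\frac1{360}$, we have $\theta s_t(u,c_{i-1})\geqslant\frac1{400}\geqslant\frac32c$. The square bracket in (5) is thus at least $\frac32c-\frac35c=0.9c$, and so

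$$1-q_{t+1}(u,c_{i-1})\leqslant(1-\beta_t(u))\bigl(1-0.9c\,\beta_t(u)\bigr)\leqslant(1-\beta_t(u))(1-0.3c).$$

Since $1-0.3c\leqslant1/\rho$, the claim follows from (4). $\square$

**Lemma B.6.** *Suppose that generations $0,\dots,N-1$ are regular. If $u$ is a test of challenge $i$ and $3\tau i\leqslant t\leqslant N$, then $\beta_t(u)=1-\gamma$.*

*Proof.* We use induction on $i$, considering only times $t\leqslant N$. Let $t_0=3\tau(i-1)$. For $t\geqslant t_0$, the induction hypothesis gives $r_t(j)=1-\gamma$ for all $j<i$, so

$$\delta_t(i)=(1-2\gamma)^{i-1}\geqslant1-2\gamma n=0.98.$$

This also holds for $i=1$, where no hypothesis is needed. We now apply Lemma B.5 to both tests of challenge $i$, recalling that $\rho^\tau\gamma\geqslant1$.

- Since $\beta_{t_0}(u)\geqslant\gamma$, **A1** gives $\beta_t(u)\geqslant\frac13$ for all $t\geqslant t_0+\tau$.
- Then $\Phi_{t_0+\tau}(u)\geqslant\gamma/27$, so **A2** gives $\Phi_t(u)\geqslant\frac1{360}$ for all $t\geqslant t_0+2\tau$.
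- Then **A3** gives $1-\beta_t(u)\leqslant\gamma$ for all $t\geqslant t_0+3\tau$.

The reverse inequality $1-\beta_t(u)\geqslant\gamma$ always holds. $\square$

## B.5 A preliminary lemma for the lower bound

**Lemma B.7.** *Let $\ell=\lceil\log_3(40/c)\rceil$, and suppose that generations $0,\dots,t-1$ are regular. Then $\frac13\leqslant\beta_t(u)\leqslant\frac23$ for every test $u$ of a challenge $i>\ell t$.*

*Proof.* We use induction on $t$, starting from $\beta_0(u)=\frac12$. Suppose that the claim holds at time $t$ and that generation $t$ is regular. Let $u$ be a test of a challenge $i>\ell(t+1)$. The $\ell$ factors of $\delta_t(i)$ with $\ell t<j\leqslant\ell(t+1)$ have absolute value at most $\frac13$, and the others have absolute value at most $1$. Hence $|\delta_t(i)|\leqslant3^{-\ell}\leqslant c/40$. By (3), Lemma B.4 applies to both choices at $u$, so both of their frequencies remain at least $\frac13$. $\square$

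## B.6 Proof of Theorem 4.2

*Proof.* Write $T=T^G_{\mathcal A}(\mathrm{Opt}(G))$, and let $E$ be the event that generations $0,\dots,N-1$ are regular. By Lemma B.3 and (2), $E$ fails with probability at most $6Nn^{-K-3}\leqslant\frac12n^{-K}$.

*Upper bound.* Suppose that $E$ holds. By Lemma B.6, every test $u$ of every challenge $i$ has $p_N(u,d_i)=\gamma$, and hence $q_N(u,d_i)\leqslant\gamma$. The members of $P_N$ therefore answer at most $2n\gamma<1$ tests wrongly on average. Some member answers none wrongly, and it is optimal by Proposition 3.2. Thus $T\leqslant\mu N$, and (2) gives both stated upper bounds.

*Lower bound.* Call generation $t$ *early* if $\mu(t+1)<n^2\log n$. The early generations produce fewer than $n^2\log n$ individuals in total, and $T<n^2\log n$ only if one of these is optimal.

Let $t$ be early. The assumption on $\mu$ gives $t\leqslant c^2n/10^5$. In particular $t\leqslant N$, and $\ell t\leqslant n/2$ because $\ell\leqslant40/c$. Let $E_t$ be the event that at least $n$ tests $u$ have $\beta_t(u)\leqslant\frac23$. This event is determined by $p_t$, and $E\subseteq E_t$ by Lemma B.7.

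Condition on any value of $p_t$ for which $E_t$ holds. We may generate $P_{t+1}(j)$ by mutating both $x$ and $y$, and then keeping the mutant of the winner. Each of the two mutants has independent entries. It answers a test $u$ correctly with a probability lying between $\beta_t(u)$ and $\frac12$. By Proposition 3.2, each mutant is optimal with probability at most $(2/3)^n$. Hence

$$\mathbb P\bigl(E_t\text{ holds and }P_{t+1}(j)\in\mathrm{Opt}(G)\bigr)\leqslant2(2/3)^n.$$

Summing over all early $t$ and all $j\in[\mu]$ gives

$$\mathbb P\bigl(E\text{ holds and }T<n^2\log n\bigr)\leqslant2(2/3)^n\,n^2\log n\leqslant\tfrac12n^{-K}.$$

Adding the probability that $E$ fails completes the proof. $\square$
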